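# How Much Is Dynamic Line Switching Worth When Power Flow Causes Line Failures?

Claude

*Autonomous unpublished manuscript*

## Abstract

In wildfire-prone weather, a transmission line is more likely to fail when it carries more power. Case studies of this decision-dependent uncertainty favor dynamic line switching, but they do not say how large its advantage can be. We answer this question for uncongested grids in which failure probabilities are proportional to flow and an adversary chooses the dependence among failures.

Suppose that each line's failure sensitivity is proportional to its reactance. Without switching, a grid joining one generator to one load is then exactly equivalent to a single line, and preventive switching is worthless. Dynamic switching can multiply the value of served load by $(0.1619\ldots+o(1))L/\log L$ on a grid with $L$ lines, and by no more. In steady weather, the same sharp bound holds with any number of generators and loads.

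We also determine the one-generator, one-load networks on which, in steady weather, it suffices to guard against one failure per stage. They are those in which an added generator–load edge lies on no subdivision of $K_{3,3}$. On these networks we solve the dynamic problem explicitly. On every other network, the single-failure model can understate the optimal cost by an unbounded factor.

## 1 Introduction

Line switching is usually a remedy for congestion: opening a line redirects power away from a binding limit. Wildfire risk gives it a second use. If flow causes failures, the topology determines which lines are exposed at the same time, even when no limit binds.

Estrada-Garcia, Jiang and Moreira (2025) study this setting through multi-stage distributionally robust optimization (DRO) with decision-dependent uncertainty (DDU). They compare dynamic switching (MS), a topology chosen once at the outset (TS), and no switching (NS). On a California instance, TS and NS cost about 16% and 30% more than MS.

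We ask how much switching can be worth *because of DDU alone*. To isolate this effect, we remove congestion and flow-independent failures. We keep DC power flow, permanent outages, and an ambiguity set that constrains only marginal failure probabilities. The resulting dynamic program still has exponentially many states, topologies, and contingencies.

We make three contributions. First, we solve NS and TS exactly on every scenario tree, for one generator and one load with sensitivities proportional to reactances (Theorem 1). Second, we find the largest possible advantage of MS, including its leading constant (Theorem 2). This rests on a sharp converse to an inequality of Lyons, Pemantle and Peres (Theorem 3). Third, we characterize the networks on which single contingencies are the worst case, and we give an optimal switching policy for them (Theorem 4).

Section 2 discusses earlier work. Section 3 states the model and solves it for fixed topologies. Section 4 bounds the value of switching, Section 5 treats optimal dynamic policies, and Section 6 concludes. Proofs are in the appendix.

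## 2 Literature Review

Moreira et al. (2024) use flow-dependent bounds on line unavailability in a two-stage DRO model. Estrada-Garcia et al. (2025) give a multi-stage transmission model, and Zhao et al. (2026) give a robust Markov decision process for distribution grids. These works develop algorithms and evaluate them on instances. We are not aware of earlier exact solutions of these dynamic models, or of sharp bounds on the value of switching in them.

The closest mathematical work is Lyons, Pemantle and Peres (1999). They prove that the expected maximum flow under independent exponential capacities is at least the effective conductance, and that this is tight within a factor of two on trees. Lovász (2001) generalizes their companion inequality for shortest paths. We show that effective conductance gives the *exact* robust value of an unswitched grid. We also find the asymptotically largest gap in their inequality over all graphs.

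Ford and Fulkerson (1956) show that a planar network with both terminals on one face has a path crossing every minimal cut once. Wagner (2013) extends this property, and the resulting maximum-flow algorithm, to the graph class in our Theorem 4. We use his theorem. Our contribution there is the solution of the robust game and the unbounded gap outside this class.

Worst-case dependence under given marginals is studied in static models by Agrawal et al. (2012) and, for maximum flow, by Chen et al. (2020). Viewing a usage-proportional hazard as a hidden exponential capacity is familiar from online matching with stochastic rewards (Mehta and Panigrahi 2012). Table 1 summarizes the comparison.

**Table 1.** Closest earlier work.

| Work | Setting | Uncertainty | Result |
|---|---|---|---|
| Lyons et al. (1999) | Static flow | Independent capacities | Conductance lower bound; converse on trees |
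| Wagner (2013) | Static flow | None | Paths crossing each minimal cut once |
| Chen et al. (2020) | Static flow | Fixed marginals | Worst-case expected flow |
| Estrada-Garcia et al. (2025) | Multi-stage DC switching | Flow-dependent marginals | Algorithm and case study |
| This work | Multi-stage DC switching, uncongested | Flow-dependent marginals | Exact values, sharp gap, network characterization |

## 3 Distributionally Robust Switching in an Uncongested Grid

### 3.1 Scenario tree and dispatch

The grid is a multigraph with line set $\mathcal L$, and $L=|\mathcal L|$. Line $l$ has susceptance $B_l>0$ and failure sensitivity $\beta_l\ge0$. Bus $b$ has generation capacity $g_b\ge0$ and demand $d_b\ge0$, with $\sum_b d_b=1$. We orient the lines arbitrarily and write $\Delta_l\theta$ for the difference of a function $\theta$ across $l$.

Weather evolves on a finite scenario tree with root $1$. Node $n$ moves to a child $m\in\mathcal C(n)$ with probability $p_{nm}$, and the season ends with any remaining probability. Node $n$ has a value $u_n\ge0$ per unit of served load and a severity $\kappa_n\in[0,1]$. We assume throughout that stages are short, in the sense that
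$$\sum_{l\in\mathcal L}\beta_l\le1 .$$

Given the set $a\subseteq\mathcal L$ of surviving lines, a *dispatch* consists of closed lines $z\subseteq a$, phase angles $\theta$, generation in $[0,g_b]$, and served loads in $[0,d_b]$. The flow is $f_l=B_l\Delta_l\theta$ on $z$ and zero elsewhere, and power must balance at every bus. Let $x$ be the total served load. Since power flows from higher to lower angles, $f$ is acyclic and $|f_l|\le x\le1$.

### 3.2 The multi-stage model

On arrival at node $m$, a random set $A\subseteq a$ fails permanently. Nature selects its law from
$$\mathcal P_m(f)=\{\mathbb P:\ \mathbb P(l\in A)\le\kappa_m\beta_l|f_l|\ \text{ for all } l\}.$$
Here we bound failure probabilities from above, as Moreira et al. (2024) do. Estrada-Garcia et al. (2025) instead bound survival probabilities from above and limit the number of failures. We impose no such limit. The value functions satisfy
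$$V_n(a)=\max_{\text{dispatch}}\Big\{u_nx+\sum_{m\in\mathcal C(n)}p_{nm}\min_{\mathbb P\in\mathcal P_m(f)}\mathbb E_{\mathbb P}V_m(a\setminus A)\Big\}.\tag{1}$$
Maximizing this value is equivalent to minimizing the cost of load shedding.

Let $V^0$ solve (1) under the restriction $z=a$, and define
$$\mathrm{NS}=V^0_1(\mathcal L),\qquad \mathrm{TS}=\max_{a\subseteq\mathcal L}V_1^0(a),\qquad \mathrm{MS}=V_1(\mathcal L).$$
Open lines never fail, so $\mathrm{NS}\le\mathrm{TS}\le\mathrm{MS}$.

Because stages are short, nature can always use the *single-failure law*. It gives probability $\kappa_m\beta_l|f_l|$ to each singleton $\{l\}$ and the remaining probability to $\emptyset$.

We name three special structures.

- The grid is **uniformly exposed** if $\beta_l=1/B_l$ for all $l$. Rescaling all susceptances does not change the feasible flows, so this covers any sensitivities proportional to reactance. An example is a grid in which both are proportional to line length.
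- The grid is a **corridor** if $g_s=d_t=1$ for two distinct, connected buses $s,t$, and all other generation capacities and demands vanish. The network between $s$ and $t$ is arbitrary.
- The season is **steady** if the tree is an infinite path with $u_n=\kappa_n=1$ and continuation probability $1/(1+\alpha)$, where $\alpha>0$. Then (1) is the fixed-point equation of a monotone contraction, and its solution is the limit of those for finite truncations.

### 3.3 Single-line representation and worst-case distribution

The effective conductance of $a$ between $s$ and $t$ is
$$\sigma(a)=\min\Big\{\sum_{l\in a}B_l(\Delta_lh)^2:\ h(s)=1,\ h(t)=0\Big\},\qquad\sigma=\sigma(\mathcal L).\tag{2}$$
For a uniformly exposed corridor consisting of one line of susceptance $c\ge1$, recursion (1) becomes
$$w_n(c)=\max_{0\le x\le1}\Big\{u_nx+\sum_{m\in\mathcal C(n)}p_{nm}\Big(1-\frac{\kappa_mx}{c}\Big)w_m(c)\Big\}.\tag{3}$$

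**Theorem 1.** *For every uniformly exposed corridor and every scenario tree,*
$$\mathrm{NS}=\mathrm{TS}=w_1(\sigma).$$
*In a steady season, this value is $(1+\alpha)\sigma/(1+\alpha\sigma)$.*

Thus one Laplacian solve and one backward pass solve the model. If $x_n^*$ attains (3) for $c=\sigma$, the operator holds the angle difference between $s$ and $t$ at $x_n^*/\sigma$, whatever has failed. Nature strikes with probability $\kappa_mx/\sigma$. It draws an angle uniformly between those of the terminals and destroys every line whose end angles straddle it.

## 4 A Sharp Bound on the Value of Dynamic Switching

Nature's strategy above works because all lines of a cut are energized together. Dynamic switching can keep some in reserve. The largest possible benefit is governed by the constant
$$c_*=\max_{y>0}\frac{\log^2(1+y)}{4y}=0.1619\ldots,$$
attained at $y_*\approx3.92$. Logarithms are natural.

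**Theorem 2.** *Consider uniformly exposed instances with at most $L$ lines and $\mathrm{NS}>0$, in either of the following classes:*

1. *corridors, with an arbitrary scenario tree;*
2. *grids with arbitrary generators and loads, in a steady season.*

*In each class, the suprema of $\mathrm{MS}/\mathrm{NS}$ and of $\mathrm{MS}/\mathrm{TS}$ are both*
$$(c_*+o(1))\frac{L}{\log L}\qquad\text{as }L\to\infty .$$

The proof compares MS with a random maximum flow. When all $\beta_l>0$, give the lines independent exponential capacities $X_l$ of mean $1/\beta_l$. Let $F_a$ be the maximum $s$–$t$ flow on $a$, with no angle constraints. Put $\Phi(a)=\mathbb EF_a$ and $\Phi=\Phi(\mathcal L)$. When the means are $B_l$, Lyons et al. (1999) prove that $\Phi\ge\sigma$. We prove the sharp reverse inequality.

**Theorem 3.** *Over all connected two-terminal networks with at most $L$ lines and capacity means $B_l$,*
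$$\sup\frac{\Phi}{\sigma}=(c_*+o(1))\frac{L}{\log L}.$$
*The upper bound remains valid if we add any number of links. A link is an edge incident to $s$ or $t$ whose capacity is deterministic and at most $\sqrt L$ times its susceptance.*

Links will represent generators and loads. The bound is attained asymptotically by chains of sections, each with about $1.25\log L$ parallel circuits.

Without uniform exposure, the worst case grows by a logarithmic factor.

**Proposition 1.** *For every corridor, all sensitivities, and every scenario tree, $\mathrm{MS}\le(L+1)\mathrm{NS}$. For infinitely many $L$, the supremum of $\mathrm{MS}/\mathrm{NS}$ is at least $(L+1)/2$.*

## 5 Optimal Dynamic Policies and Single Contingencies

Consider a corridor in a steady season, with arbitrary susceptances and positive sensitivities. Expected total demand is $(1+\alpha)/\alpha$, so the optimal fraction of demand shed is
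$$q=1-\frac{\alpha}{1+\alpha}\mathrm{MS}.$$
Let $q^{(1)}$ be the same quantity when nature may destroy at most one line per stage. That model has at most $L+1$ outcomes per stage, and $q^{(1)}\le q$.

A *cut* is a set of edges meeting every $s$–$t$ path. An $s$–$t$ path in $a$ is *straight* if it contains exactly one line of every inclusion-minimal cut of $a$. The *return edge* is an extra edge joining $s$ and $t$, used only to state the next condition.

**Theorem 4.** *Fix the graph and terminals of a corridor.*

*(a) If the return edge lies on no subdivision of $K_{3,3}$, then for all parameters*
$$q=q^{(1)}=\mathbb E\,e^{-\alpha F_{\mathcal L}}.$$
*While the terminals remain connected, it is optimal to close only a straight path of surviving lines and serve the full load. The single-failure law is a worst-case response.*

*(b) Otherwise, $q/q^{(1)}$ is unbounded over the parameters, even under uniform exposure.*

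The policy in (a) depends on no parameter of the model. If the grid is drawn in the plane with $s$ and $t$ on the outer face, the policy simply energizes the uppermost surviving path.

As an example, take $N$ identical, uniformly exposed double-circuit sections in series. Theorems 1 and 4 give
$$\lim_{\alpha\to0}\frac{\mathrm{MS}}{\mathrm{NS}}=\frac N2\int_0^\infty(1+y)^Ne^{-Ny}\,dy .$$
This is about $1.25$, $1.76$, and $2.33$ for $N=2$, $5$, and $10$.

Part (b) concerns load shed. The next result shows that the error can also be large in load served, even on planar grids.

**Proposition 2.** *There are planar, uniformly exposed corridors with $L\to\infty$ for which $1-q^{(1)}\ge1/2$ but $1-q=O(L^{-1/8})$.*

## 6 Conclusion

Flow-dependent failures alone can make dynamic switching worth a factor of $(c_*+o(1))L/\log L$, on grids where no fixed reconfiguration helps at all. For corridors in steady weather, one excluded configuration decides whether simultaneous failures must be modeled.

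Our results do not cover congestion, ramping limits, flow-independent failures, or a fire whose spatial pattern changes over time. We also leave open whether Theorem 2 holds for many generators and loads together with an arbitrary scenario tree.

## A Appendix

### A.1 Preliminary lemmas

In Lemmas 1 and 2 the network may contain links. Links never fail, and they are included in (2) and in $F_a$.

Let $h$ attain (2). By truncation, we may take $0\le h\le1$. First-order optimality gives
$$\sum_lB_l\,\Delta_lh\,\Delta_l\tilde h=\sigma(a)\qquad\text{whenever }\tilde h(s)=1,\ \tilde h(t)=0,\tag{4}$$
where the sum runs over $a$ and the links. For $\vartheta\in(0,1)$ that is not a value of $h$, let $K(\vartheta)$ be the cut formed by the edges whose end values straddle $\vartheta$. Taking $\tilde h=\mathbf 1\{h>\vartheta\}$ in (4) yields
$$\sum_{l\in K(\vartheta)}B_l|\Delta_lh|=\sigma(a).\tag{5}$$

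**Lemma 1.** *Assume uniform exposure, and let $f_l=vB_l\Delta_lh$ on $a$ for some $v\ge0$. Every law in $\mathcal P_m(f)$ satisfies $\mathbb E\sigma(a\setminus A)\ge(1-\kappa_mv)\sigma(a)$.*

*Proof.* Let $h'$, with values in $[0,1]$, attain (2) for $a\setminus A$. Apply (4) to $a$ with test function $h'$, and to $a\setminus A$ with test function $h$. Subtracting gives
$$\sigma(a)-\sigma(a\setminus A)=\sum_{l\in A}B_l\Delta_lh\,\Delta_lh'\le\sum_{l\in A}B_l|\Delta_lh|.$$
Since $\mathbb P(l\in A)\le\kappa_mv|\Delta_lh|$, the right side has expectation at most $\kappa_mv\sigma(a)$. ∎

**Lemma 2.** *Let all $\beta_l>0$, and let $K_a$ be a minimum-capacity cut of $a$. If $\varphi$ has a bounded continuous derivative on $[0,\infty)$, then for each line $l\in a$,*
$$\beta_l\,\mathbb E[\varphi(F_a)-\varphi(F_{a\setminus l})]=\mathbb E[\varphi'(F_a)\mathbf 1\{l\in K_a\}].$$

*Proof.* Condition on the other capacities. Then $F_a=\min(X_l+U,U')$, where the two terms are the minima over cuts that do and do not contain $l$. This function equals $F_{a\setminus l}$ at $X_l=0$, and its derivative is $\mathbf 1\{l\in K_a\}$ almost everywhere. Now use the integration-by-parts identity $\beta_l\mathbb E[G(X_l)-G(0)]=\mathbb EG'(X_l)$, valid for Lipschitz $G$. ∎

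**Lemma 3.** *In a corridor, suppose that $\Psi\ge0$ satisfies*
$$\sum_{l\in a}\beta_l|f_l|\,[\Psi(a)-\Psi(a\setminus l)]\ge x$$
*for every $a$ and every dispatch. Then $\mathrm{MS}\le(1+\Psi(\mathcal L)/c)\,w_1(c)$ for all $c\ge1$.*

*Proof.* Run an optimal MS policy against the single-failure law. Let $\bar x_n$ be its expected served load, given that node $n$ is reached. Then $\mathrm{MS}\le\sum_n\Pr(n)u_n\bar x_n$.

Set $I_1=0$, and $I_m=I_n+\kappa_m\bar x_n$ for $m\in\mathcal C(n)$. The conditional expectation of $\Psi$ falls by at least $\kappa_m\bar x_n$ from $n$ to $m$. Hence $I_n\le\Psi(\mathcal L)$ for all $n$. Put
$$\rho=\frac{c}{c+\Psi(\mathcal L)},\qquad\pi_n=1-\frac{\rho I_n}{c}\ge\rho .$$
On the single line, serve $x_n'=\rho\bar x_n/\pi_n\in[0,1]$ while the line survives. Because $\pi_m=\pi_n(1-\kappa_mx'_n/c)$, its survival probability at node $n$ is $\pi_n$. Therefore
$$w_1(c)\ge\sum_n\Pr(n)u_n\pi_nx'_n\ge\rho\,\mathrm{MS}.\qquad∎$$

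**Lemma 4.** *Let $Y$ be a finite sum of independent exponentials with means $B_l$, and let $S=\sum_l\sqrt{B_l}$. For every $D>4$,*
$$\Pr\Big(Y\le\frac{c_*S^2}{D-2\sqrt D}\Big)\ge\tfrac12e^{-D-2\sqrt D}.$$

*Proof.* The empty sum is trivial. Otherwise we use exponential tilting. For $\lambda>0$, put $r_l=\lambda B_l/(1+\lambda B_l)$ and $\mu=\sum_lr_l$. By continuity, we can choose $\lambda$ so that
$$D=\sum_l[-\log(1-r_l)-r_l]=\sum_l\log(1+\lambda B_l)-\mu .$$
Let $\mathbb Q$ have density $e^{-\lambda Y+\mu+D}$ with respect to the original law. Under $\mathbb Q$, the variable $\lambda Y$ is a sum of independent exponentials with means $r_l$. Its variance is $\sum_lr_l^2\le2D$, because $-\log(1-r)-r\ge r^2/2$.

By Chebyshev's inequality, the event $|\lambda Y-\mu|\le2\sqrt D$ has $\mathbb Q$-probability at least $1/2$. Its original probability is thus at least $\frac12e^{-D-2\sqrt D}$.

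The definition of $c_*$ gives $\mu+D\le2S\sqrt{c_*\lambda}$. On this event, the arithmetic–geometric mean inequality then yields
$$\lambda Y\le2S\sqrt{c_*\lambda}-(D-2\sqrt D)\le\frac{\lambda c_*S^2}{D-2\sqrt D}.\qquad∎$$

### A.2 Proofs for Sections 3 and 4

**Proof of Theorem 1.** Write $w_n=w_n(\sigma)$. We show by backward induction that
$$\frac{\sigma(a)}{\sigma}\,w_n\le V_n^0(a)\le w_n\qquad\text{for all }a.\tag{6}$$
If $a$ does not connect the terminals, then $\sigma(a)=V_n^0(a)=0$. Otherwise $1\le\sigma(a)\le\sigma$, since every path has reactance at most one. The flow that serves $x$ is then $f_l=xB_l\Delta_lh/\sigma(a)$.

For the upper bound, let nature destroy $K(\vartheta)$, with $\vartheta$ uniform in $(0,1)$, with probability $\kappa_mx/\sigma(a)$. Otherwise it destroys nothing. Line $l$ fails with probability $\kappa_mx|\Delta_lh|/\sigma(a)=\kappa_m\beta_l|f_l|$, so this law is admissible. A strike disconnects the terminals, so the dispatch is worth at most
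$$u_nx+\sum_mp_{nm}\Big(1-\frac{\kappa_mx}{\sigma(a)}\Big)w_m\le w_n .$$

For the lower bound, use the angles $vh$ with $v=x_n^*/\sigma$. They serve $v\sigma(a)\le1$. By Lemma 1 and induction, this dispatch is worth at least
$$\frac{\sigma(a)}{\sigma}\Big[u_nx_n^*+\sum_mp_{nm}(1-\kappa_mv)w_m\Big]=\frac{\sigma(a)}{\sigma}w_n .$$

This proves (6), and hence $\mathrm{NS}=\mathrm{TS}=w_1$. The steady case follows by truncation. There $w=(1+\alpha)\sigma/(1+\alpha\sigma)$ solves (3), with maximizer $x=1$. ∎

**Proof of Theorem 3.** *Upper bound.* If $\sigma=0$, then $\Phi=0$. Otherwise, scale the susceptances and capacities so that $\sigma=1$, and write $\ell_l=|\Delta_lh|$. Fix $\varepsilon\in(0,1/4)$ and let $L$ be large. Set
$$J=\lceil L^{1-\varepsilon}\rceil,\qquad\delta=\frac{1-2\varepsilon}{J},\qquad\vartheta_j=\varepsilon+(j-\xi)\delta\quad(1\le j\le J),$$
where $\xi\in(0,1)$ is chosen below. Call a line *short* if $0<\ell_l<\delta$, and let $E_j$ be the set of short lines in $K(\vartheta_j)$. The sets $E_j$ are pairwise disjoint.

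*Step 1: choosing the levels.* Put $W_j=\sum_{l\in E_j}1/\ell_l$. For uniform $\xi$, a short line belongs to some $E_j$ with probability at most $\ell_l/\delta$. We can therefore fix $\xi$ so that no $\vartheta_j$ is a value of $h$ and $\sum_jW_j\le L/\delta$.

Call $j$ *good* if $W_j\le L/(1-3\varepsilon)$. At most $J(1-3\varepsilon)/(1-2\varepsilon)\le(1-\varepsilon)J$ indices are not good. For good $j$, the Cauchy–Schwarz inequality and (5) give
$$\Big(\sum_{l\in E_j}\sqrt{B_l}\Big)^2\le W_j\sum_{l\in E_j}B_l\ell_l\le\frac{L}{1-3\varepsilon}\le4L.\tag{7}$$

*Step 2: the short lines.* The sums $Y_j=\sum_{l\in E_j}X_l$ are independent. Set
$$D=(1-2\varepsilon)\log L,\qquad\tau=\frac{c_*L}{(1-3\varepsilon)(D-2\sqrt D)} .$$
By Lemma 4, the probability that $Y_j>\tau$ for every good $j$ is at most
$$\exp\Big(-\frac\varepsilon2L^{\varepsilon}e^{-2\sqrt{\log L}}\Big)=o(L^{-2}).$$
For good $j$, (7) also gives $\mathbb EY_j^2\le2(\sum_{l\in E_j}B_l)^2\le32L^2$. Let $j^*$ be the first good index minimizing $Y_j$. Applying Cauchy–Schwarz on the exceptional event, we get $\mathbb EY_{j^*}\le\tau+o(1)$.

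*Step 3: the rest of the cut.* The other lines of $K(\vartheta_{j^*})$ have $\ell_l\ge\delta$. The index $j^*$ depends only on the capacities of short lines. By (5), the other lines therefore have expected total capacity at most $1/\delta$. A link in this cut has $\ell_l\ge\varepsilon$, because one of its ends is a terminal. By (5) again, the links contribute at most $\sqrt L/\varepsilon$.

Maximum flow is at most the capacity of any cut. Hence, uniformly over networks,
$$\Phi\le\tau+\frac1\delta+\frac{\sqrt L}{\varepsilon}+o(1)=\Big(\frac{c_*}{(1-3\varepsilon)(1-2\varepsilon)}+o(1)\Big)\frac L{\log L}.$$
Since $\varepsilon$ is arbitrary, the upper bound follows.

*Lower bound.* Put $k=\lceil2\log L/\log(1+y_*)\rceil$ and $N=\lfloor L/k\rfloor$. Join $N$ sections in series, each with $k$ parallel lines of unit susceptance. Then $\sigma=k/N$, and $F_{\mathcal L}$ is the minimum of $N$ sums of $k$ unit exponentials. For $\tau'=(\log L)/y_*$, the Chernoff and union bounds give
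$$\Pr(F_{\mathcal L}\le\tau')\le Ne^{y_*\tau'}(1+y_*)^{-k}\le1/k .$$
Thus $\Phi/\sigma\ge(1-1/k)\tau'N/k=(c_*-o(1))L/\log L$. ∎

**Proof of Theorem 2.** Since $\mathrm{TS}\ge\mathrm{NS}$, upper bounds are needed only for $\mathrm{MS}/\mathrm{NS}$.

*Class 1.* Lemma 2 with $\varphi(y)=y$ gives
$$\sum_{l\in a}\beta_l|f_l|[\Phi(a)-\Phi(a\setminus l)]=\mathbb E\sum_{l\in K_a\cap\mathcal L}|f_l|.\tag{8}$$
In a corridor the right side is at least $x$, because the flow crosses every cut. Lemma 3 with $\Psi=\Phi(\cdot)$ and $c=\sigma$, together with Theorem 1, gives $\mathrm{MS}\le(1+\Phi/\sigma)\mathrm{NS}$. Now apply Theorem 3.

*Class 2.* Add new terminals $s$ and $t$, and put $v=\alpha\sqrt L$.

- For $g_b>0$, add a link $sb$ with capacity $g_b/\alpha$ and susceptance $g_b/v$.
- For $d_b>0$, add a link $bt$ with capacity $d_b/\alpha$ and susceptance $d_b/v$.

Compute $\Phi(a)$ and $\sigma(a)$ in this augmented network.

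A dispatch defines an $s$–$t$ flow of value $x$ that puts at most $\alpha$ times its capacity on each link. Consequently,
$$x\le\sum_{l\in K_a\cap\mathcal L}|f_l|+\alpha F_a .$$
By (8), the single-failure law gives $x+\mathbb E\Phi(a\setminus A)\le(1+\alpha)\Phi(a)$. The contraction in (1) therefore does not increase the function $(1+\alpha)\Phi(\cdot)$, and so
$$\mathrm{MS}\le(1+\alpha)\Phi .$$

Without switching, use the angles $vh$, generate $g_b(1-h(b))$, and serve $d_bh(b)$ at each bus $b$. These amounts are the currents on the links, so power balances by the optimality of $h$. They are feasible because $0\le h\le1$, and the total served is $v\sigma(a)$. The constant $\chi=v(1+\alpha)/(\alpha+v)$ satisfies
$$v+\frac{\chi(1-v)}{1+\alpha}=\chi .$$
By Lemma 1, the contraction defining $V^0$ does not decrease the function $\chi\sigma(\cdot)$. Hence $\mathrm{NS}\ge\chi\sigma$, and
$$\frac{\mathrm{MS}}{\mathrm{NS}}\le(1+L^{-1/2})\frac{\Phi}{\sigma}.$$
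Theorem 3 again applies.

*Sharpness.* Take the chain from the proof of Theorem 3, rescaled so that $B_l=L$ and $\beta_l=1/L$, in a steady season. This instance lies in both classes, and rescaling preserves $\Phi/\sigma$. The chain with its return edge is planar. By Theorem 4(a), which is proved independently below, $\mathrm{MS}\to\Phi$ as $\alpha\to0$. By Theorem 1, $\mathrm{NS}=\mathrm{TS}\to\sigma$. Finite truncations of the season approach the same ratio. ∎

**Proof of Proposition 1.** Let $P$ be a shortest $s$–$t$ path for the lengths $\beta_l$, and let $\delta\le1$ be its length. If $\delta=0$, then $P$ never fails and NS serves all demand. Otherwise, while $P$ is intact, NS can serve any $x\le1$. Some line of $P$ then fails with probability at most $\kappa_m\delta x$. Backward induction gives $\mathrm{NS}\ge w_1(1/\delta)$.

Take a ball around $s$ with radius uniform in $(0,\delta)$. Line $l$ crosses its boundary with probability at most $\beta_l/\delta$. Hence some cut $K$, consisting of lines with $\beta_l>0$, has $\sum_{l\in K}1/\beta_l\le L/\delta$. Lemma 3 with $\Psi(a)=\sum_{l\in K\cap a}1/\beta_l$ and $c=1/\delta$ gives the upper bound.

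For the lower bound, let $k$ be odd and let the season be steady. Take a path $s=b_0,\dots,b_k=t$ of *fragile* lines, with $B_l=1$ and $\beta_l=1/k$. Join each internal bus $b_i$ to $s$ if $i$ is even, and to $t$ if $i$ is odd, by a line with $B_l=\varepsilon$ and $\beta_l=0$. Then $L=2k-1$.

MS can energize one fragile line at a time, and each such line fails with probability at most $1/k$ per stage. Hence $\liminf_{\alpha\to0}\mathrm{MS}\ge k^2$.

Without switching, each fragile line carries $(1-o(1))x$ as $\varepsilon\to0$. These lines form a cut, and nature can destroy them together with probability $(1-o(1))x/k$. Thus $\mathrm{NS}\le(1+o(1))k$ for every $\alpha$. The supremum of the ratio is at least $k=(L+1)/2$. ∎

### A.3 Proofs for Section 5

Put $q(a)=1-\alpha V(a)/(1+\alpha)\in[0,1]$. In a steady season, (1) becomes
$$\alpha q(a)=\min_{\text{dispatch}}\Big\{\alpha(1-x)+\max_{\mathbb P}\mathbb E_{\mathbb P}[q(a\setminus A)-q(a)]\Big\}.\tag{9}$$
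The function $q^{(1)}(a)$ satisfies the same equation with $|A|\le1$. Since (1) is a monotone contraction, a function satisfying (9) with "$\ge$" in every state bounds the solution from above. One satisfying it with "$\le$" bounds the solution from below.

We use the following theorem of Wagner (2013): *if an edge $e$ of a graph lies on a cycle and belongs to no $K_{3,3}$ minor, then some cycle through $e$ meets every minimal edge cut containing $e$ in exactly two edges.* Since $K_{3,3}$ is cubic, an edge belongs to such a minor exactly when it lies on a subdivision of $K_{3,3}$. Taking $e$ to be the return edge, we see that under the hypothesis of Theorem 4(a), every $a$ that connects the terminals has a straight path.

**Proof of Theorem 4(a).** Let $\psi(a)=\mathbb Ee^{-\alpha F_a}$. By Lemma 2, every dispatch satisfies
$$\sum_{l\in a}\beta_l|f_l|[\psi(a\setminus l)-\psi(a)]=\alpha\,\mathbb E\Big[e^{-\alpha F_a}\sum_{l\in K_a}|f_l|\Big]\ge\alpha x\psi(a).\tag{10}$$
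Since $1-x+x\psi(a)\ge\psi(a)$, the single-failure law shows that $\psi\le q^{(1)}\le q$.

For the reverse inequality, note that disconnected states have $\psi=1$ and satisfy (9). In a connected state, close a straight path $P$ and serve $x=1$. Only lines of $P$ can fail.

Let $\emptyset\ne A\subseteq P$. The value $F_{a\setminus A}$ is the minimum of $\sum_{l\in K\setminus A}X_l$ over the minimal cuts $K$ of $a$. Each such cut contains at most one line of $A$. Hence $F_{a\setminus A}=\min_{l\in A}F_{a\setminus l}$ for every realization of the capacities. It follows that
$$\psi(a\setminus A)-\psi(a)\le\sum_{l\in A}[\psi(a\setminus l)-\psi(a)],$$
and all summands are nonnegative. Every admissible law therefore satisfies
$$\mathbb E[\psi(a\setminus A)-\psi(a)]\le\sum_{l\in P}\beta_l[\psi(a\setminus l)-\psi(a)]=\alpha\psi(a).$$
The equality follows from (10), because $K_a$ is almost surely minimal and so meets $P$ once.

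Thus $q\le\psi$, and the three functions coincide. The straight path attains the minimum in (9), and the single-failure law attains the maximum against it. ∎

The remaining proofs use two more lemmas. For nonempty $A$, write $\lambda(A)=\min_{l\in A}\beta_l/\alpha$.

**Lemma 5.** *If $q(a)<1$, there is an $s$–$t$ path $P\subseteq a$ such that all pairwise disjoint nonempty sets $A_1,\dots,A_k\subseteq P$ satisfy*
$$\sum_i\lambda(A_i)[q(a\setminus A_i)-q(a)]\le q(a).\tag{11}$$

*Proof.* Let $G(P)$ be the maximum of the left side over such families. An optimal dispatch is acyclic, so $|f|=\sum_Px_P\mathbf 1_P$ with $x_P\ge0$ and $\sum_Px_P=x$.

For every $P$, let nature assign probability $\alpha x_P\lambda(A_i)$ to each set in a maximizing family. Line $l$ then fails with probability at most $\beta_l|f_l|$. The total mass assigned is at most $\sum_l\beta_l|f_l|\le1$, and the rest goes to $\emptyset$. By (9),
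$$q(a)\ge(1-x)\cdot1+\sum_Px_PG(P).$$
The right side is a convex combination. Since $q(a)<1$, some $G(P)$ is at most $q(a)$. ∎

**Lemma 6.** *If $H\subseteq\mathcal L$ connects the terminals, then*
$$q^{(1)}\le\sum_K|K|!\prod_{l\in K}\frac{\beta_l}{\alpha},$$
*where $K$ ranges over the minimal cuts of $H$.*

*Proof.* Let $U_K(a)=|K\cap a|!\prod_{l\in K\cap a}(\beta_l/\alpha)$ and $U=\sum_KU_K$. Under any admissible law with $|A|\le1$,
$$\mathbb E[U_K(a\setminus A)-U_K(a)]\le\sum_{l\in K\cap a}\beta_lU_K(a\setminus l)\le\alpha U_K(a).$$
If $a$ connects the terminals, serve $x=1$. Otherwise $a$ is disjoint from some $K$, so $U(a)\ge1$, and we serve nothing. In both cases $U$ satisfies the single-failure version of (9) with "$\ge$". ∎

**Proof of Theorem 4(b).** Take a subdivision of $K_{3,3}$ through the return edge, and let $H$ be what remains after removing that edge. It consists of three kinds of paths:

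- two possibly trivial *tails*, from $s$ to $s'$ and from $t'$ to $t$;
- four *outer* paths, $s'v_i$ and $v_j't'$, for $i,j\in\{1,2\}$;
- four *inner* paths $v_iv_j'$.

Give their lines the exponents $e_l=4$, $2$, and $1$, respectively. Give all other lines exponent $0$. For $\varepsilon\in(0,1)$, set $\alpha=1/L$, $\beta_l=\alpha\varepsilon^{e_l}$, and $B_l=1/\beta_l$.

Sending one unit along each route $s'v_iv_j't'$ gives a flow of value $4$ that puts $e_l$ on each line of $H$. Every cut of $H$ therefore has total exponent at least $4$. By Lemma 6, $q^{(1)}\le C_H\varepsilon^4$, where $C_H$ depends only on $H$.

Up to symmetry, an $s$–$t$ path in $H$ follows either $s'v_1v_1't'$ or $s'v_1v_1'v_2v_2't'$. Deleting its non-tail lines leaves only the route $s'v_2v_2't'$ in the first case, and no route in the second.

Start from $a=\mathcal L$. While $q(a)<1$, take the path $P$ of Lemma 5 and delete a set $A\subseteq P$ chosen as follows.

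- If $P$ contains a line outside $H$, delete that line. Here $\lambda(A)=1$.
- The first time that $P\subseteq H$, delete all its non-tail lines. Here $\lambda(A)=\varepsilon^2$.
- The second time that $P\subseteq H$, delete one of its inner lines. Here $\lambda(A)=\varepsilon$, and no $s$–$t$ path in $H$ remains.

Since $\lambda(A)\le1$, inequality (11) gives $q(a)\ge\frac12\lambda(A)q(a\setminus A)$ at each step. After at most $L$ steps we reach a state with $q(a)=1$. Hence $q\ge2^{-L}\varepsilon^3$, and $q/q^{(1)}\to\infty$ as $\varepsilon\to0$. ∎

**Proof of Proposition 2.** Take $K_{3,3}$ minus an edge, with the ends of that edge as terminals, and join $N$ copies in series. The result is planar and has $L=8N$ lines. Choose the parameters as in the preceding proof, with exponent $2$ on outer lines and $1$ on inner lines.

Every minimal cut lies within one copy. Lemma 6 therefore gives $q^{(1)}\le C_0N\varepsilon^4$ for an absolute constant $C_0\ge1$. Choose $\varepsilon=(2C_0N)^{-1/4}$, so that $q^{(1)}\le1/2$.

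Call a copy *damaged* if at most one path through it survives. Let $r_j$ be the maximum of $1-q(a)$ over states with $j$ damaged copies and $N-j$ intact ones. In such a state with $q(a)<1$, we apply (11) in two ways.

First, take as the sets $A_i$ the intersections of $P$ with the intact copies. Deleting any one of them damages that copy. Hence, for $j<N$,
$$r_j\le r_{j+1}+\frac{1}{(N-j)\varepsilon^2}.$$
Second, take one inner line of $P$ from each damaged copy. Deleting any one of them disconnects the terminals. Hence $r_j\le1/(j\varepsilon)$ for $j\ge1$.

For large $N$ and $j=\lceil\varepsilon^{-3/2}\rceil$, we conclude that
$$1-q=r_0\le\frac{j}{(N-j)\varepsilon^2}+\frac1{j\varepsilon}=O(\sqrt\varepsilon)=O(L^{-1/8}).\qquad∎$$
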